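\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,margin=2.84truecm]{geometry}

\DeclareMathOperator{\diam}{diam}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\title[Optimal planar sets with prescribed topology]{An elementary existence proof for optimal planar sets with prescribed topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the functional $P(\Om)T^q(\Om)|\Om|^{-2q-1/2}$, where $P$ is the perimeter and $T$ the torsional rigidity, on planar open sets with at most $k$ holes. Briani, Buttazzo and Prinari proved that for $q<1/2$ its relaxation has a minimizer whose boundary has finite length. We give a short proof of this theorem, based on the arithmetic-geometric mean inequality, a covering of the boundary by discs, and one explicit test function. The same test function gives their sharp bound for $q=1/2$ and $k=0,1$, and improves their lower bound for $k\ge2$.
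\end{abstract}

\maketitle

\section{Introduction}\label{sintro}

This paper is concerned with the minimization of a scale invariant product $F_q$ of powers of the perimeter, the torsional rigidity and the area, in the class $\A_k$ of planar domains with at most $k$ holes. Here $q>0$ is the exponent of the torsional rigidity.

For convex sets the sharp lower bound for $F_{1/2}$ goes back to P\'olya \cite{Po}, and a convex minimizer for $q<1/2$ was obtained by Briani, Buttazzo and Prinari in \cite{BBP20}. The same authors treated the classes $\A_k$ in \cite{BBP}. Slits lower the torsional rigidity and leave perimeter and area unchanged, so they start from Lipschitz sets and relax $F_q$ with respect to the co-Hausdorff convergence. Their main theorem \cite[Theorem 5.9]{BBP} states that for $q<1/2$ the relaxed functional has a minimizer with boundary of finite length. It is accompanied by explicit bounds for the infimum \cite[Corollary 5.3]{BBP}.

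In their proof, the only one we know of, the components of a competitor are joined by thin channels, and the resulting sets are approximated from inside by Lipschitz ones. This approximation, and the estimates that prevent collapse, are developed for irregular sets. They rely on Sz.-Nagy's concavity theorem \cite{Na}, Fu's theorem on the regularity of parallel sets, formulas for Minkowski contents, and \v Sver\'ak's continuity theorem. Go\l\k ab's theorem then controls the limit boundary.

We also use the direct method, but we need none of these results, because our minimizing sequence never leaves the Lipschitz class. The steps are:
\begin{itemize}
\item[-] replacing each set by its best connected component, which does not increase $F_q$ when $q\le1/2$;
\item[-] bounding the area of the boundary layer by a covering with discs;
\item[-] deducing from this one bound that the sets do not collapse;
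\item[-] passing to the limit in the boundary curves by the Arzel\`a--Ascoli theorem.
\end{itemize}

Several ideas are borrowed. Test functions depending on the distance to the boundary come from Makai \cite{Ma62} and P\'olya \cite{Po}. Excluding collapse by a P\'olya type inequality and an inradius bound is the strategy of \cite{BBP}. Discarding components and rescaling is a familiar device, see for instance \cite{KM}, and the covering argument is standard. The gain comes from two observations: $F_q$ allows components to be discarded, and both inequalities follow from a rough bound on the \emph{area} of the boundary layer, with no information on the length or regularity of parallel curves.

The plan is the following. Section \ref{spre} fixes the notation and lists the results. Section \ref{slay} contains three short lemmas, and Section \ref{sexis} derives from them the existence theorem (Theorem \ref{theo.exis}). Section \ref{sbound}, which is not needed for existence, proves the explicit bounds with a better dependence on $k$ (Theorem \ref{theo.bound}). The auxiliary results of \cite{BBP} on irregular sets are neither used nor reproved.

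\section{Preliminaries}\label{spre}

For $q>0$ and a nonempty bounded open set $\Om\subset\R^2$ let
$$F_q(\Om)=\frac{P(\Om)T^q(\Om)}{|\Om|^{2q+1/2}},$$
where $|\Om|$ is the area, $P(\Om)$ the distributional perimeter, and
\begin{equation}\label{eq.T}
T(\Om)=\max_{u\in H^1_0(\Om)}\int_\Om\big(2u-|\nabla u|^2\big)\,dx
=\sup_{u\in C_c^\infty(\Om)\setminus\{0\}}\frac{\big(\int_\Om u\,dx\big)^2}{\int_\Om|\nabla u|^2\,dx}
\end{equation}
the torsional rigidity. Translations and dilations leave $F_q$ unchanged.

A \emph{hole} of $\Om$ is a bounded connected component of $\Om^c=\R^2\setminus\Om$. Moving along a segment from a point of $\Om^c$ towards a point of $\Om$, one sees that
\begin{equation}\label{eq.meet}
\text{every connected component of $\Om^c$ meets $\partial\Om$.}
\end{equation}
For an integer $k\ge0$, let $\A_k$ be the class of nonempty bounded open sets, connected or not, with at most $k$ holes. Let $\LL_k$ be the subclass of Lipschitz sets, that is, of those which near each boundary point are the subgraph of a Lipschitz function in suitable coordinates. We use the following standard facts.
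\begin{itemize}
\item[-] A Lipschitz set has finitely many components, which are Lipschitz and have disjoint closures. Its perimeter is the length $\HH^1(\partial\Om)$ of its boundary. Perimeter, torsional rigidity and area are additive over the components.
\item[-] A connected Lipschitz set with $h$ holes is bounded by disjoint rectifiable Jordan curves $\Gamma_0,\dots,\Gamma_h$, and lies inside $\Gamma_0$ and outside the others. In particular
\begin{equation}\label{eq.diam}
\diam\Om=\diam\Gamma_0\le P(\Om)/2.
\end{equation}
\end{itemize}

Write $d(x,E)$ for the distance from $x$ to $E$, and $d_\Om(x)=d(x,\Om^c)$. The co-Hausdorff convergence $\Om_n\overset{H^c}{\to}\Om$ is the Hausdorff convergence of the complements, or equivalently the uniform convergence $d_{\Om_n}\to d_\Om$. By Blaschke's selection theorem, any sequence of open subsets of a disc has a subsequence converging in this sense to an open, possibly empty, subset of that disc (see \cite[Chapter 2]{HP}).

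As in \cite{BBP}, we set $m_{q,k}=\inf\{F_q(\Om):\Om\in\LL_k\}$ and define the relaxed functional on $\A_k$ by
$$\F_{q,k}(\Om)=\inf\Big\{\liminf_{n\to\infty}F_q(\Om_n)\ :\ (\Om_n)\subset\LL_k\text{ equi-bounded},\ \Om_n\overset{H^c}{\to}\Om\Big\}.$$
It is immediate from the definition that
\begin{equation}\label{eq.triv}
\F_{q,k}(\Om)\ge m_{q,k}\qquad\text{for every }\Om\in\A_k.
\end{equation}
We shall prove the following.
\begin{itemize}
\item[-] For $q<1/2$ and every $k$, the functional $\F_{q,k}$ has a minimizer $\Om^\star\in\A_k$ with $\HH^1(\partial\Om^\star)<\infty$.
\item[-] For $q\le1/2$ we have $m_{q,k}\ge(8\pi)^{1/2-q}(\sqrt3\,c_k)^{-1}$, where
\begin{equation}\label{eq.ck}
c_0=1,\qquad c_k=\frac{1+\sqrt k}{2}\quad\text{for }k\ge1.
\end{equation}
The bound in \cite{BBP} has $\max\{1,k\}$ in place of $c_k$.
\item[-] We have $m_{1/2,0}=m_{1/2,1}=3^{-1/2}$, and $m_{q,k}\to0$ as $k\to\infty$.
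\end{itemize}

\section{Connected components and boundary layers}\label{slay}

We begin with the reduction to connected sets.

\begin{lemm}\label{lem.comp}
Every component of a set $\Om\in\LL_k$ belongs to $\LL_k$. If $0<q\le1/2$, some component $U$ satisfies $F_q(U)\le F_q(\Om)$.
\end{lemm}

\begin{proof}
Let $U$ be a component of $\Om$. By \eqref{eq.meet}, a hole $H$ of $U$ contains a point of $\partial U\subset\Om^c$. The component of $\Om^c$ through that point is a connected subset of $U^c$, so it lies in $H$. Thus each hole of $U$ contains a hole of $\Om$, and $U\in\LL_k$.

For the components $U_i$ of $\Om$ put
$$p_i=\frac{P(U_i)}{P(\Om)},\qquad\tau_i=\frac{T(U_i)}{T(\Om)},\qquad a_i=\frac{|U_i|}{|\Om|}.$$
Each of these three families has sum $1$, so $p_i+q\tau_i\le(1+q)a_i$ for some $i$. For this index the weighted arithmetic-geometric mean inequality gives
$$p_i\tau_i^q\le\Big(\frac{p_i+q\tau_i}{1+q}\Big)^{1+q}\le a_i^{1+q}\le a_i^{2q+1/2},$$
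where the last step uses $a_i\le1$ and $q\le1/2$. This says that $F_q(U_i)\le F_q(\Om)$.
\end{proof}

Next we estimate the area of the boundary layer,
$$V_\Om(t)=\big|\{x\in\Om\ :\ d_\Om(x)<t\}\big|.$$

\begin{lemm}\label{lem.cover}
If $\Om\in\LL_k$ is connected, then $V_\Om(t)\le(k+8)P(\Om)\,t$ for every $t>0$.
\end{lemm}

\begin{proof}
Write $P=P(\Om)$. If $4\pi t\ge P$, then by \eqref{eq.diam}
$$V_\Om(t)\le|\Om|\le(\diam\Om)^2\le P^2/4\le\pi Pt.$$
Suppose $4\pi t<P$. On each boundary curve, of length $\ell$ say, mark $\lceil\ell/(2t)\rceil$ points equally spaced in arc length. Every point of $\partial\Om$ is within distance $t$ of a marked point, so the discs of radius $2t$ about the marked points cover the layer. There are at most $k+1$ curves, hence
\[V_\Om(t)\le4\pi t^2\Big(\frac P{2t}+k+1\Big)\le(2\pi+k+1)Pt\le(k+8)Pt.\qedhere\]
\end{proof}

Any such linear bound controls both the inradius and the torsional rigidity.

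\begin{lemm}\label{lem.test}
Let $\Om$ be a nonempty bounded open set such that $V_\Om(t)\le Lt$ for every $t>0$. Then $\Om$ contains an open disc of radius $|\Om|/L$, and
$$T(\Om)\ge\frac{|\Om|^3}{3L^2}.$$
\end{lemm}

\begin{proof}
Let $a=|\Om|/L$. For $t<a$ we have $V_\Om(t)<|\Om|$, so $\max d_\Om\ge t$. Hence $\max d_\Om\ge a$, which is the first assertion.

Let $w=\max\{a-d_\Om,0\}$ and $u=(a^2-w^2)/2$. The function $u$ is Lipschitz and vanishes outside $\Om$, so $u\in H^1_0(\Om)$, and $|\nabla u|\le w$ almost everywhere. By Fubini's theorem,
$$\int_\Om w^2\,dx=2\int_0^a(a-t)V_\Om(t)\,dt\le2L\int_0^a(a-t)t\,dt=\frac{La^3}3=\frac{a^2|\Om|}3.$$
Therefore \eqref{eq.T} gives
\[T(\Om)\ge\int_\Om(a^2-2w^2)\,dx\ge\frac{a^2|\Om|}3=\frac{|\Om|^3}{3L^2}.\qedhere\]
\end{proof}

\section{Existence of a relaxed minimizer}\label{sexis}

We can now prove \cite[Theorem 5.9]{BBP}.

\begin{theo}\label{theo.exis}
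Let $0<q<1/2$ and $k\ge0$. There is a nonempty bounded open set $\Om^\star\in\A_k$ such that $\HH^1(\partial\Om^\star)<\infty$ and
$$\F_{q,k}(\Om^\star)=\min_{\Om\in\A_k}\F_{q,k}(\Om)=m_{q,k}.$$
\end{theo}

\begin{proof}
Choose $\Om_n\in\LL_k$ with $F_q(\Om_n)\to m_{q,k}$. By Lemma \ref{lem.comp} and scaling, we may assume that $\Om_n$ is connected and $P(\Om_n)=1$. By Lemma \ref{lem.cover}, we can apply Lemma \ref{lem.test} with $L=k+8$, and we get
$$F_q(\Om_n)\ge(3L^2)^{-q}\,|\Om_n|^{q-1/2}.$$
The left-hand side is bounded and $q<1/2$, so $|\Om_n|\ge c$ for some $c>0$ independent of $n$. By Lemma \ref{lem.test} again, $\Om_n$ contains a disc of radius $c/L$, which after a translation is centered at the origin. Then $\Om_n$ lies in the unit disc, by \eqref{eq.diam}. Along a subsequence $\Om_n\overset{H^c}{\to}\Om^\star$, and the bounded open set $\Om^\star$ is nonempty because $d_{\Om^\star}(0)\ge c/L$.

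We turn to its boundary. Passing to a further subsequence, all the $\Om_n$ have the same number $h\le k$ of holes. Parametrize their boundary curves by maps $\gamma_{n,0},\dots,\gamma_{n,h}:[0,1]\to\R^2$ with constant speeds $\ell_{n,j}$, so that $\sum_j\ell_{n,j}=1$. By the Arzel\`a--Ascoli theorem we may assume that $\ell_{n,j}\to\ell_j$ and that $\gamma_{n,j}$ converges uniformly to an $\ell_j$-Lipschitz map $\gamma_j$. The compact set $K=\bigcup_j\gamma_j([0,1])$ satisfies $\HH^1(K)\le\sum_j\ell_j=1$. We claim that
\begin{equation}\label{eq.K}
\partial\Om^\star\subset K\subset(\Om^\star)^c.
\end{equation}
The second inclusion holds since $d_{\Om^\star}(\gamma_j(s))=\lim_n d_{\Om_n}(\gamma_{n,j}(s))=0$. For the first, note that any $x\in\Om^\star$ lies in $\Om_n$ for large $n$, so that
$$d(x,K)=\lim_{n\to\infty}d(x,\partial\Om_n)=\lim_{n\to\infty}d_{\Om_n}(x)=d_{\Om^\star}(x).$$
By continuity $d(\cdot,K)=d_{\Om^\star}=0$ on $\partial\Om^\star$, and \eqref{eq.K} is proved.

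In particular $\HH^1(\partial\Om^\star)\le1$. By \eqref{eq.meet} and \eqref{eq.K}, each component of $(\Om^\star)^c$ meets, and therefore contains, one of the $h+1$ connected sets $\gamma_j([0,1])$. One component is unbounded, so $\Om^\star\in\A_k$. Finally, the sequence $(\Om_n)$ is admissible in the definition of $\F_{q,k}(\Om^\star)$. Hence $\F_{q,k}(\Om^\star)\le m_{q,k}$, and \eqref{eq.triv} completes the proof.
\end{proof}

\begin{rem}
Although it was not needed above, Lemma \ref{lem.cover} also shows that $\F_{q,k}\ge F_q$ on $\A_k$, and hence that $\F_{q,k}=F_q$ on $\LL_k$. Indeed, let $(\Om_n)$ be admissible for $\Om\in\A_k$, with $F_q(\Om_n)$ bounded. Each compact subset of $\Om$ lies in $\Om_n$ for large $n$. Thus $|\Om\setminus\Om_n|\to0$ and, by \eqref{eq.T}, $\liminf_nT(\Om_n)\ge T(\Om)>0$. It follows that $P(\Om_n)$ is bounded. Summing Lemma \ref{lem.cover} over the components of $\Om_n$, we find
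$$|\Om_n\setminus\Om|\le(k+8)P(\Om_n)\,\|d_{\Om_n}-d_\Om\|_\infty\to0.$$
So $\Om_n\to\Om$ in $L^1$, and the lower semicontinuity of the perimeter yields $F_q(\Om)\le\liminf_nF_q(\Om_n)$.
\end{rem}

\section{Explicit bounds for the infimum}\label{sbound}

To estimate $m_{q,k}$ we only have to improve the constant in Lemma \ref{lem.cover}. We use two classical inequalities of Steiner type, see Makai \cite{Ma59} and Sz.-Nagy \cite{Na}, and we include a direct proof by cutting polygons. A different elementary approach to related inequalities, through finite sets, appears in \cite{Gu}. We write $E^t=\{x\in\R^2:d(x,E)<t\}$.

\begin{lemm}\label{lem.steiner}
Let $\Gamma$ be a Jordan curve of length $\ell$ which is locally a Lipschitz graph, and let $D$ be the open region inside it. Then
\begin{align}
|\Gamma^t\setminus D|&\le\ell t+\pi t^2\qquad\text{for }t>0,\label{eq.out}\\
|\Gamma^t\cap D|&\le\ell t-\pi t^2\qquad\text{for }0<2t<\diam\Gamma.\label{eq.in}
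\end{align}
\end{lemm}

\begin{proof}
We first show that every closed region $K$ bounded by a simple polygon satisfies
\begin{equation}\label{eq.poly}
|K^t|\le|K|+P(K)t+\pi t^2.
\end{equation}
Triangles give equality. Otherwise a diagonal $S$, of length $s$, splits $K$ into two such regions $K_1,K_2$ with fewer vertices. We have $P(K_1)+P(K_2)=P(K)+2s$, and $K_1^t\cap K_2^t$ contains $S^t$, whose area is $2st+\pi t^2$. Hence \eqref{eq.poly} follows by induction from $|K^t|\le|K_1^t|+|K_2^t|-|S^t|$. This proves \eqref{eq.out} for polygons.

To prove \eqref{eq.in} for a polygon $\Gamma$, take a closed square $Q$ containing $\overline D$ in its interior, and let $R=Q\setminus D$. Choose two points of $\Gamma$ at distance $\diam\Gamma$, and extend the segment between them at both ends until it reaches $\partial Q$. The two extensions $S_1,S_2$, of lengths $s_1,s_2$, meet $\overline D$ only at the chosen points. They cut $R$ into two regions $K_1,K_2$ bounded by simple polygons, with
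$$P(K_1)+P(K_2)=P(Q)+\ell+2s_1+2s_2.$$
Since $2t<\diam\Gamma$, the sets $S_1^t$ and $S_2^t$ are disjoint, and both lie in $K_1^t\cap K_2^t$. By \eqref{eq.poly},
$$|R^t|\le|K_1^t|+|K_2^t|-|S_1^t|-|S_2^t|\le|R|+P(Q)t+\ell t.$$
On the other hand, $R^t$ contains the disjoint sets $R$, $\Gamma^t\cap D$ and $Q^t\setminus Q$, and the last has area $P(Q)t+\pi t^2$. This gives \eqref{eq.in}.

In the general case, inscribe in $\Gamma$ polygons $\Gamma_n$ whose mesh, measured in arc length, tends to zero. They have length at most $\ell$ and converge uniformly to $\Gamma$ as parametrized curves. They are simple for large $n$: two sides that meet are chords of one small piece of $\Gamma$ which is a graph, they lie over non-overlapping intervals, and so they share only a common vertex. By the stability of the winding number, each $x\notin\Gamma$ is eventually inside $\Gamma_n$ if $x\in D$, and eventually outside if $x\notin D$. Moreover $d(x,\Gamma_n)\to d(x,\Gamma)$, $\diam\Gamma_n\to\diam\Gamma$ and $|\Gamma|=0$. Both inequalities therefore pass to the limit by Fatou's lemma.
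\end{proof}

The constants \eqref{eq.ck} satisfy $c_0=c_1=1$ and $c_k<k$ for $k\ge2$, so the next statement contains \cite[Corollary 5.3]{BBP}. Its proof uses the classical isoperimetric and Saint-Venant inequalities (see \cite{PS}), which state respectively that
$$4\pi|\Om|\le P^2(\Om)\qquad\text{and}\qquad8\pi T(\Om)\le|\Om|^2.$$

\begin{theo}\label{theo.bound}
For $0<q\le1/2$ and $k\ge0$ we have
\begin{equation}\label{eq.bound}
m_{q,k}\ge\frac{(8\pi)^{1/2-q}}{\sqrt3\,c_k}.
\end{equation}
Moreover $m_{1/2,0}=m_{1/2,1}=3^{-1/2}$, and the rectangles $(0,n)\times(0,1)$ form a minimizing sequence in both cases. Finally, $m_{q,k}$ is nonincreasing in $k$ and tends to zero as $k\to\infty$.
\end{theo}

\begin{proof}
Monotonicity follows from $\LL_k\subset\LL_{k+1}$. To prove \eqref{eq.bound} we may thus assume $k\ge1$ and, by Lemma \ref{lem.comp}, consider only connected sets $\Om\in\LL_k$. Write $P=P(\Om)$ and $c=c_k\ge1$, so that $k-1=4c(c-1)$. We claim that
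$$V_\Om(t)\le cPt\qquad\text{for every }t>0.$$
This is clear if $cPt\ge|\Om|$. Otherwise the isoperimetric inequality gives
$$4\pi ct<P\qquad\text{and}\qquad2t<\frac{2|\Om|}{P}\le\Big(\frac{|\Om|}{\pi}\Big)^{1/2}\le\diam\Om=\diam\Gamma_0.$$
Applying \eqref{eq.in} to the outer curve $\Gamma_0$ and \eqref{eq.out} to the at most $k$ other boundary curves, we obtain
$$V_\Om(t)\le Pt+\pi(k-1)t^2=Pt+4\pi c(c-1)t^2\le cPt,$$
as claimed. Lemma \ref{lem.test} now gives $F_{1/2}(\Om)\ge(\sqrt3\,c)^{-1}$. As in \cite{BBP}, inequality \eqref{eq.bound} follows from the Saint-Venant inequality and the identity
$$F_q(\Om)=F_{1/2}(\Om)\Big(\frac{|\Om|^2}{T(\Om)}\Big)^{1/2-q}.$$

For the upper bounds we use rectangles and perforated sets, as in \cite{BBP20}, and estimate them directly. Let $R_n=(0,n)\times(0,1)$. For $u\in C_c^\infty(R_n)$,
$$\Big(\int_{R_n}u\,dx\Big)^2=\Big(\int_{R_n}\big(\tfrac12-x_2\big)\partial_2u\,dx\Big)^2\le\frac n{12}\int_{R_n}|\nabla u|^2\,dx.$$
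Hence $T(R_n)\le n/12$ and $F_{1/2}(R_n)\le3^{-1/2}(1+1/n)$. Together with \eqref{eq.bound}, this determines $m_{1/2,0}$ and $m_{1/2,1}$.

For $n\ge3$, divide the open unit square into $n^2$ equal square cells and remove the closed disc of radius $n^{-2}$ about the center of each. The resulting set $\Om_n\in\LL_{n^2}$ has perimeter $4+2\pi$ and area $1-\pi n^{-2}$. In polar coordinates about its center, a cell is given by $r<\rho(\theta)$, with $\rho\le1/n$. Any $u\in C_c^\infty(\Om_n)$ vanishes for $r\le n^{-2}$, so in the cell the Cauchy--Schwarz inequality gives
$$u^2(r,\theta)\le\log n\int_0^{\rho(\theta)}|\nabla u(s,\theta)|^2\,s\,ds.$$
Integrating over each cell and summing, we get
$$\Big(\int_{\Om_n}u\,dx\Big)^2\le\int_{\Om_n}u^2\,dx\le\frac{\log n}{2n^2}\int_{\Om_n}|\nabla u|^2\,dx.$$
Thus $T(\Om_n)\le(\log n)/(2n^2)$, and $m_{q,n^2}\le F_q(\Om_n)\to0$.
\end{proof}

\section{Conclusions}\label{sconc}

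In the existence proof, the role of the topological constraint is to limit the number of curves bounding a connected competitor. This gives both the estimate of the boundary layer and the compactness of the boundaries. No continuity property of the torsional rigidity or of the area is required.

The argument does not address the regularity questions raised in \cite{BBP}, namely whether $\Om^\star$ is Lipschitz, or at least satisfies $P(\Om^\star)=\HH^1(\partial\Om^\star)$.

Concerning large $k$, Theorem \ref{theo.bound} and its proof place $m_{1/2,k}$ between constant multiples of $k^{-1/2}$ and $k^{-1/2}(\log k)^{1/2}$. We have not determined whether the logarithm is necessary.

\end{document}
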